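# The Minimax Cost of Learning One Edge of a Dense Expanding Gaussian Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast one edge can be learned when a graph gains nodes faster than it produces signals. We consider a Gaussian Markov random field that emits one independent signal per time instant. Existing edges keep their weights, the spectrum of the precision matrix stays in a known positive interval, and no sparsity is assumed. If the graph has order $t^a$ nodes at time $t$, with $a>1$, the minimax error for an edge between two initial nodes after $T$ signals is
$$\exp\big(-\Theta\big((\log T)^{1/\log_2(1+a)}\big)\big).$$
The best cumulative error on that edge is therefore sublinear, but it is not $O(T^{1-c})$ for any $c>0$. The lower bound lets each group of incoming nodes mask all earlier groups, and a polynomial-time estimator matches it. Early signals are indispensable: discarding the first $T^\nu$ of them, for any fixed $\nu\in(0,1)$, leaves a constant worst-case error. With all signals, the edge is learnable under every growth schedule. If the graph doubles at each instant, accuracy $\delta$ takes a tower of exponentials of height $(1+o(1))\log_2\log(1/\delta)$ signals.

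## I. Introduction

Topology inference recovers the edges of a network from signals observed at its nodes. When the signals arrive sequentially, online methods revise the estimate after each observation [2], [3]. Rey, Das, and Isufi [1] extended this approach to expanding graphs, whose node set grows with time. For Gaussian Markov random fields (GMRFs), they state a dynamic regret bound in terms of the path length of an offline estimator. That bound uses spectral constraints, and it restricts neither the sparsity of the graph nor its rate of growth.

Tracking an offline estimator is useful to the extent that this estimator is close to the true graph. It is thus natural to ask how far the guarantee could be strengthened if the comparator were the truth. We study the favorable scenario singled out in [1], where only arrivals change the topology. We also ask for very little, namely the weight of one edge that is present from the start and never changes.

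For a fixed node set, related questions are well understood. With $N$ nodes, $T$ signals, and degree $d$, a precision entry can be estimated at rate $T^{-1/2}+d\log N/T$ under suitable sparsity conditions [4]; see [5] for a regression analogue. Without sparsity or spectral bounds, order $N$ signals are necessary [6].

The closest works treat dense, well-conditioned regression with unknown design covariance. Kong and Valiant [7] show that estimating the noise variance to accuracy $\delta$ takes $N^{1-\Theta(1/\log(1/\delta))}$ samples, up to factors depending on $\delta$. Lu [8] finds the polynomial minimax rate for one coefficient when $N/T$ is a constant above one, and remarks that it suggests inconsistency when $N\ge T^{1+c}$.

These results concern identically distributed samples. An expanding graph produces few signals while it is small and many once it is large, and every arrival changes the covariance of the old nodes. Under superlinear polynomial growth, no single time scale suffices to learn the edge. We show that the scales can be combined, and we determine the cost of doing so.

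After fixing notation in Section II and the problem in Section III, we make the following contributions.

- We design an estimator that processes the stream backward in time (Section IV).
- We prove that it attains the optimal order of the logarithm of the error under superlinear polynomial growth. The matching lower bound holds for every algorithm and is our main result (Section V).
- We treat arbitrary and exponential growth, and we prove that discarding the early signals destroys uniform consistency (Section V).

Section VI concludes, and the appendices contain all proofs.

## II. Fundamentals of nested Gaussian graphs

For a square matrix $\mathbf A$, let $[\mathbf A]_m$ be its leading $m\times m$ block. We write $\|\cdot\|$ for operator norms and $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor. The iterated logarithm $\log^*T$ is the number of applications of $\log_2$ needed to bring $T$ to at most one.

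In a GMRF, the graph-shift operator (GSO) is the inverse of the covariance. For a covariance $\mathbf C\in\mathbb R^{d\times d}$ and any $\mathbf W\in\mathbb R^{d\times m}$, define
$$\mathrm{Ext}(\mathbf C,\mathbf W)=\begin{bmatrix}\mathbf C+\mathbf W\mathbf W^\top&\mathbf W\\ \mathbf W^\top&\mathbf I\end{bmatrix}
=\begin{bmatrix}\mathbf C^{-1}&-\mathbf C^{-1}\mathbf W\\ -\mathbf W^\top\mathbf C^{-1}&\mathbf I+\mathbf W^\top\mathbf C^{-1}\mathbf W\end{bmatrix}^{-1}.\tag{1}$$
This is the covariance of a graph with $m$ additional nodes. The old block of the GSO is still $\mathbf C^{-1}$, although the old block of the covariance has changed. When only $l$ of the new nodes have arrived, the covariance is (1) with $\mathbf W$ replaced by its first $l$ columns.

## III. Learning an edge of an expanding graph

Fix constants $0<\alpha<\beta$ and a deterministic schedule $2\le N_1\le N_2\le\cdots$, all known to the learner.

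**Problem 1.** *Given independent signals $\mathbf x_t\sim\mathcal N(\mathbf 0,\mathbf S_t^{-1})$ in $\mathbb R^{N_t}$ for $t\le T$, estimate the weight between nodes 1 and 2, under the assumptions:*

***(AS1)*** *There is a symmetric matrix $\mathbf S$ with $\mathbf S_t=[\mathbf S]_{N_t}$ for all $t\le T$.*

***(AS2)*** *$\alpha\mathbf I\preceq\mathbf S\preceq\beta\mathbf I$.*

Assumption (AS1) says that the existing connectivity never changes. Assumption (AS2) corresponds to the feasible set of [1], where the matrix inside the log-determinant has spectrum in $[\epsilon,\epsilon+\sqrt\sigma]$.

The minimax error and the minimax cumulative error are
$$\mathcal R_T=\inf_{\hat s_T}\sup_{\mathbf S}\mathbb E|\hat s_T-S_{12}|,\qquad
\mathrm{Reg}_T=\inf_{\hat s_1,\dots,\hat s_T}\sup_{\mathbf S}\sum_{t=1}^T\mathbb E|\hat s_t-S_{12}|,$$
where $\hat s_t$ is any function of $\mathbf x_1,\dots,\mathbf x_t$. Memory and computation are unrestricted.

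We say that the growth is *polynomial* if
$$c_1t^a\le N_t\le c_2t^a\quad\text{for all }t,\qquad a>1,\ c_1>0,\tag{2}$$
and we then put $p=\log_2(1+a)>1$. The positive constants $c$ and $C$ may change between occurrences. They depend only on fixed parameters such as $\alpha,\beta,a,c_1,c_2$.

## IV. Learning backward in time

Late signals give a rough picture of a large graph. This picture helps to remove the effect of the young nodes from earlier signals, which then give a sharper picture of a smaller graph. The estimator applies this idea in three steps.

**Step 1 (whitening).** Choose integer times $T\ge t_0>\dots>t_J\ge1$ with $t_{i-1}\ge2t_i$. Set
$$\varepsilon_0=\frac\beta\alpha-1,\qquad \varepsilon_i=\frac{\varepsilon_{i-1}^2}{2+2\varepsilon_{i-1}},\qquad \eta_i=\frac{\varepsilon_i}{4+3\varepsilon_i},$$
and start from $\mathbf M_0=\alpha\mathbf I$ of size $N_{t_0}$.

For $i=1,\dots,J$, factor $\mathbf M_{i-1}=\mathbf U\mathbf U^\top$ with $\mathbf U$ lower triangular, and let $m=N_{t_i}$. Form $\mathbf y_t=[\mathbf U]_{N_t}^\top\mathbf x_t$, and let $\hat{\mathbf C}$ be the average of $[\mathbf y_t\mathbf y_t^\top]_m$ over $t_i<t\le t_{i-1}$. Set
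$$\mathbf M_i=(1-\eta_i)[\mathbf U]_m\hat{\mathbf C}^{-1}[\mathbf U]_m^\top,\tag{3}$$
or $\mathbf M_i=\alpha\mathbf I$ if $\hat{\mathbf C}$ is singular.

**Step 2 (successive corrections).** Factor $\mathbf M_J=\mathbf U\mathbf U^\top$ in the same way, and put $\mathbf y_t=[\mathbf U]_{N_t}^\top\mathbf x_t$ for the unused times $t\le t_J$. Choose positive integers $L,n_1,\dots,n_L$ such that, for $1\le i<k\le L$,
$$2Ln_1\le t_J,\qquad n_{k-1}\ge2^{10}n_k,\qquad n_in_{k-i}\ge2^{10}L^2n_kN_{2Ln_k}.\tag{4}$$

Split the times into $L$ folds by their residue modulo $L$. Let $\mathcal T_k^s$ consist of the $n_k$ times of fold $s$ in $(Ln_k,2Ln_k]$, and let $m_k=N_{Ln_k}$. For $k=1,\dots,L$ and $s=0,\dots,L-k$, compute
$$\begin{aligned}
\mathbf H^s_{k,m}&=\sum_{i=1}^{k-1}[\mathbf D_i^s]_m\,\mathbf G^{s+i}_{k-i,m},&&m\le N_{2Ln_k},\\
\mathbf D^s_k&=\frac1{n_k}\sum_{t\in\mathcal T_k^s}\big[\mathbf I-\mathbf y_t\mathbf y_t^\top-\mathbf H^s_{k,N_t}\big]_{m_k},\\
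\mathbf G^s_{k,m}&=\mathbf I-[\mathbf D_k^s]_m-\mathbf H^s_{k,m},&&m\le m_k.
\end{aligned}\tag{5}$$
The sizes are compatible because $N_{2Ln_k}\le m_i$ for $i<k$. Here, $\mathbf D_k^s$ is the $k$th correction to the whitened GSO, and $\mathbf G^s_{k,m}$ estimates the covariance of the whitened graph with $m$ nodes.

**Step 3 (output).** Return the $(1,2)$ entry of $[\mathbf U]_2\big(\mathbf I+\sum_{k=1}^L[\mathbf D_k^0]_2\big)[\mathbf U]_2^\top$, clipped to $[-\beta,\beta]$.

Step 1 rests on the matrix Kantorovich inequality [9]. Step 2 is related to the polynomial estimators of [7]. Keeping only selected products of corrections at different resolutions is in the spirit of truncated higher-order influence functions [10].

**Computational complexity.** Under (2), the estimator uses polynomially many arithmetic operations in $T$. It stores past signals and is not designed for low latency.

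## V. Minimax error and regret analysis

The following theorem shows that no algorithm improves on this estimator, apart from a constant in the exponent.

**Theorem 1.** *Consider Problem 1 under (2). For all large $T$,*
$$e^{-C(\log T)^{1/p}}\le\mathcal R_T\le e^{-c(\log T)^{1/p}},\qquad p=\log_2(1+a).$$
*The same bounds hold for $\mathrm{Reg}_T/T$. The upper bounds are attained by Steps 1–3.*

The theorem is proven in Appendix A. Equivalently, accuracy $\delta$ takes $\exp(\Theta(\log^p(1/\delta)))$ signals. For cubic growth, this is $\delta^{-\Theta(\log(1/\delta))}$, whereas a graph of fixed size needs order $\delta^{-2}$.

To see where $p$ comes from, draw $\mathbf W$ in (1) so that $\mathbf C+\mathbb E\mathbf W\mathbf W^\top$ is a fixed multiple of the identity. Informally, $n$ later signals are then worth only $n^2/m$ signals from the old graph. A group of nodes completed at time $t$ therefore stalls the learner until time $\sqrt{tN_t}\asymp t^{(1+a)/2}$. Each group takes a square root of the distance from $\mathbf C$ to the identity, so (AS2) leaves room for about $\log_2\log(1/\delta)$ groups. Starting from $t=\delta^{-2}$, this gives
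$$\log T\asymp\log(1/\delta)\Big(\frac{1+a}2\Big)^{\log_2\log(1/\delta)}=\log^p(1/\delta).$$

The limit on the number of groups does not depend on the schedule. This leads to the next result.

**Theorem 2.** *In Problem 1, $\mathcal R_T\to0$ for every schedule. If $N_t=2^t$, then*
$$\log_2\log(1/\mathcal R_T)=(1+o(1))\log^*T.$$

Under polynomial growth, consistency depends on a vanishing fraction of the stream.

**Theorem 3.** *Consider Problem 1 under (2), and fix $\nu\in(0,1)$. There is $c>0$ such that, for all large $T$, every estimator using only the signals with $T^\nu<t\le T$ has worst-case expected error at least $c$.*

For example, a sliding window of length $T-T^{0.01}$ is not uniformly consistent, although the target edge never changes.

Finally, we compare these results with the regret bound of [1]. That bound measures the distance to an offline estimator, so our theorems do not contradict it. They identify the best guarantee that any method, including that offline estimator, can offer against the true graph on this spectral class. Under (2), the optimal cumulative error on a single constant entry is $T^{1-o(1)}$. In contrast to the polynomial rates of [8], the error decays more slowly than every power of $T$, however close $\beta/\alpha$ is to one.

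## VI. Conclusion

We determined the minimax error for one initial edge of a well-conditioned Gaussian graph with superlinear polynomial growth, up to a constant in the exponent. Arrivals can delay learning quasi-polynomially, or by a tower of exponentials when the graph doubles at each instant, but they cannot prevent it. The hard graphs are dense and have signed weights, so the lower bounds make no claim about sparse or Laplacian subclasses. The sharp constant in Theorem 1 remains open.

## Appendix A: Proofs of Theorems 1–3

We rely on three lemmas, proven in Appendices B–D. They hold for every schedule, with constants depending only on $\alpha$ and $\beta$.

**Lemma 1.** *Let $k\ge1$, $q=2^k$, and $K=200q^4$. Let $2=d_0<\dots<d_k$ be integers with $d_j\ge2d_{j-1}$, $d_k\ge N_T$, and $d_1\ge C_0q^2$ for a sufficiently large constant $C_0$. Suppose that $u_1,\dots,u_k\ge1$ satisfy*
$$\#\{t\le T:N_t\le d_j\}\le u_j\le d_j\quad(j\le k),\qquad K^2u_{j+1}\le\sqrt{u_jd_j}\quad(j<k).\tag{6}$$
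*Then $\mathcal R_T\ge e^{-Cq}/\sqrt{u_1}$.*

**Lemma 2.** *Step 1 yields $\mathbf M_J\preceq\mathbf S_{t_J}\preceq(1+\varepsilon_J)\mathbf M_J$, except with probability at most $C\varepsilon_J^{-2}\sum_{i=1}^JN_{t_i}^2/t_{i-1}$.*

**Lemma 3.** *Let $\mathbf y_t\sim\mathcal N(\mathbf 0,[\tilde{\mathbf S}]_{N_t}^{-1})$ be independent, with $\mathbf I\preceq\tilde{\mathbf S}\preceq\frac{129}{128}\mathbf I$. Under (4), each entry of $\mathbf I+\sum_k[\mathbf D_k^0]_2-[\tilde{\mathbf S}]_2$ has expected absolute value at most $2^{-L}+3/\sqrt{n_L}$.*

**Lower bound in Theorem 1.** Put $b=(1+a)/2$. Let $k$ be the least integer with $(1+a)^k\ge b\log T$, so that $q=2^k\asymp(\log T)^{1/p}$. Set
$$u_j=\exp\big(q(1+b^{j-1})\big),\qquad d_j=\lfloor c_1u_j^a\rfloor,$$
and enlarge $d_k$ to $N_T$ if necessary.

For $j<k$, the inequality $N_t\le d_j$ implies $t\le u_j$. Also $u_k\ge T$ by the choice of $k$. For large $T$,
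$$\sqrt{u_jd_j}\ge\sqrt{c_1/2}\,u_j^b=\sqrt{c_1/2}\,e^{(b-1)q}u_{j+1}\ge K^2u_{j+1}.$$
The remaining size conditions of Lemma 1 hold once $q$ is large. Since $u_1=e^{2q}$, we obtain $\mathcal R_T\ge e^{-Cq}$.

**Upper bound in Theorem 1.** Fix $J\ge1$ with $\varepsilon_J\le1/128$, and take $t_i=\lfloor T^{(3a)^{-i}}\rfloor$. By Lemma 2, Step 1 fails with probability at most $T^{-c}$ for large $T$. Conditionally on a successful outcome, the unused whitened signals satisfy the hypothesis of Lemma 3, with $\tilde{\mathbf S}=\mathbf U^{-1}\mathbf S_{t_J}\mathbf U^{-\top}$.

Fix $A\ge2$ with $e^{2A(p-1)}\ge2^{11}$, and set
$$L=\Big\lfloor\Big(\frac{\log t_J}{3A}\Big)^{1/p}\Big\rfloor,\qquad g_k=2AL^pk^{1-p}-AL,\qquad n_k=\lceil e^{g_k}\rceil.$$
We verify (4) for large $L$. The first condition holds because $2Ln_1\le e^{3AL^p}\le t_J$. The second holds because $g_{k-1}-g_k\ge2A(p-1)$.

For the third, convexity gives $i^{1-p}+(k-i)^{1-p}\ge2^pk^{1-p}=(1+a)k^{1-p}$. Hence
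$$g_i+g_{k-i}\ge(1+a)g_k+(a-1)AL.$$
The right side of the third condition is at most $CL^{2+a}e^{(1+a)g_k}$, so that condition holds as well.

On success, $\|[\mathbf U]_2\|^2\le\beta$. Since $n_L\ge e^{2L}$, Lemma 3 and clipping give an expected error of at most $C2^{-L}+2\beta T^{-c}$. This proves the upper bound.

**Cumulative error.** The average of $\hat s_1,\dots,\hat s_T$ is an estimator at time $T$, so $\mathrm{Reg}_T\ge T\mathcal R_T$. Conversely, output zero for $t\le\sqrt T$ and run Steps 1–3 at each later time. The total error is at most $\beta\sqrt T+Te^{-c(\log T)^{1/p}}$. ∎

**Proof of Theorem 2.** We have $\varepsilon_i\le\varepsilon_{i-1}/2$ and $c\varepsilon_{i-1}^2\le\varepsilon_i\le\varepsilon_{i-1}^2/2$. Therefore $\log(1/\varepsilon_J)\asymp2^J$ for large $J$. Choose
$$t_J=1,\qquad t_{i-1}=2t_i+\lceil J\varepsilon_J^{-3}N_{t_i}^2\rceil,$$
and output the $(1,2)$ entry of $\mathbf M_J$, clipped to $[-\beta,\beta]$. Lemma 2 gives $\mathcal R_T\le C\varepsilon_J$ for all $T\ge t_0$, which proves consistency.

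Now let $N_t=2^t$. Then $t_{i-1}\le B4^{t_i}$ for some $16\le B\le e^{C2^J}$. Define $w_J=B$ and $w_{i-1}=2^{w_i}$. Induction gives $t_i\le w_i/4$, so $\log^*t_0\le J+\log^*B=J+o(J)$. We may thus take $J=(1-o(1))\log^*T$, which gives the upper bound on $\mathcal R_T$.

For the lower bound, apply Lemma 1 with
$$k=\log^*T,\qquad u_1=K,\qquad u_{j+1}=2^{u_j/4},\qquad d_j=2^{u_j}.$$
The last condition in (6) holds because $K^2\le2^{K/4}$. Moreover, $u_{j+1}/8\ge2^{u_j/8}$, so $u_k\ge T$ and $d_k\ge N_T$. Hence $\mathcal R_T\ge\exp(-C2^{\log^*T})$ for large $T$. ∎

**Proof of Theorem 3.** The retained signals form an instance of Problem 1 with their own schedule. Put $\tau=T^\nu$ and $\zeta=(a-1)/2$, and fix $1<b'<(1+a)/2$. We apply Lemma 1 to two families of pairs $(u,d)$, listed together by increasing $d$:
$$\begin{aligned}
&u=\max\{1,\tau^{1-i\zeta}\},&&d=\lfloor2^{-i}c_1\tau^a\rfloor,&&1\le i\le\lceil1/\zeta\rceil,\\
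&u=\tau^{(b')^i},&&d=\lfloor c_1u^a\rfloor,&&0\le i\le\lceil\log_{b'}(1/\nu)\rceil.
\end{aligned}$$
Enlarge the last $d$ to $N_T$ if necessary. The number of pairs does not depend on $T$, so neither does $K$.

In the first family, no retained signal has $N_t\le d$. In the second, at most $u$ signals do, and the last $u$ is at least $T$. The ratio $\sqrt{u_jd_j}/u_{j+1}$ is at least $c\tau^{\zeta/2}$ when pair $j$ is in the first family, and at least $c\tau^{(1+a)/2-b'}$ otherwise. All hypotheses thus hold for large $T$. Since $u_1=1$, the bound is a positive constant. ∎

## Appendix B: Proof of Lemma 1

We build a prior by repeated random extensions, and we show that the resulting mixture depends weakly on the initial edge. The proof has four parts: i) define a dimension-free notion of smoothness; ii) analyze one extension; iii) construct the prior and propagate smoothness through it; and iv) compare two edge weights.

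**Measuring smoothness.** Let $f$ map an open subset of a Euclidean space $\mathcal H$ into an $L^1$ space. Call $f$ *$(\lambda,r)$-smooth* if it is $r$ times continuously differentiable and, at every point,
$$\|D^if[\mathbf A]\|_{L^1}\le\lambda^i\|\mathbf A\|_F\qquad\text{for all }\mathbf A\in\mathcal H^{\otimes i},\ 0\le i\le r.$$
The bound is required for all tensors, including those that are not products of vectors. Scalars are treated as functions on a single point.

**Lemma 4.** *(a) In any dimension, the centered Gaussian density $\boldsymbol\Sigma\mapsto\varphi_{\boldsymbol\Sigma}$ is $(2r,r)$-smooth on $\{\boldsymbol\Sigma\succ\mathbf I/2\}$.*

*(b) If $f_1$ and $f_2$ are $(\lambda,r)$-smooth, then $(y_1,y_2)\mapsto f_1(y_1)\otimes f_2(y_2)$ is $(2\lambda,r)$-smooth.*

*Proof.* (a) The Gaussian heat equation gives $D^i\varphi_{\boldsymbol\Sigma}[\mathbf A]=2^{-i}\langle\mathbf A,\nabla_{\mathbf x}^{2i}\varphi_{\boldsymbol\Sigma}\rangle$. Let $\mathbf z$ be standard Gaussian, and let $\mathrm{He}_{2i}$ be the Hermite tensor of order $2i$. Hermite orthogonality gives $\mathbb E\langle\mathbf A',\mathrm{He}_{2i}(\mathbf z)\rangle^2\le(2i)!\,\|\mathbf A'\|_F^2$ for every tensor $\mathbf A'$. The $L^1$ norm is therefore
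$$2^{-i}\,\mathbb E\big|\langle(\boldsymbol\Sigma^{-1/2})^{\otimes2i}\mathbf A,\mathrm{He}_{2i}(\mathbf z)\rangle\big|\le\sqrt{(2i)!}\,\|\mathbf A\|_F\le(2r)^i\|\mathbf A\|_F.$$

(b) We use the Gaussian averaging argument behind the little Grothendieck inequality [11]. Let $P_1,P_2$ be linear maps from Euclidean spaces to $L^1$ spaces, and write $(P_2\mathbf v)(\omega)=\langle\boldsymbol\psi(\omega),\mathbf v\rangle$. View $\mathbf A$ as a matrix. Then
$$\begin{aligned}
\|(P_1\otimes P_2)\mathbf A\|_{L^1}&\le\|P_1\|\int\|\mathbf A\boldsymbol\psi(\omega)\|_2\,d\omega\\
&=\sqrt{\pi/2}\,\|P_1\|\,\mathbb E\|P_2\mathbf A^\top\mathbf z\|_{L^1}\le\sqrt{\pi/2}\,\|P_1\|\|P_2\|\|\mathbf A\|_F.
\end{aligned}$$
The $i$th derivative of the product splits into $2^i$ such maps, which act on orthogonal summands of $(\mathcal H_1\oplus\mathcal H_2)^{\otimes i}$. For $i\ge1$, its norm is at most $\sqrt{\pi/2}\,2^{i/2}\lambda^i\le(2\lambda)^i$. The case $i=0$ is immediate. ∎

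**Analyzing one extension.** For functions of a symmetric $\mathbf C\in\mathbb R^{d\times d}$ and of $\mathbf W\in\mathbb R^{d\times m}$, and for symmetric $\mathbf B$, define
$$\mathcal L_{\mathbf B}=D_{\mathbf C}[\mathbf B]-\frac1{2m}\sum_{l=1}^m\sum_{i,i'=1}^dB_{ii'}\frac{\partial^2}{\partial W_{il}\,\partial W_{i'l}}.$$
Let $\mathcal L^rf$ be the linear map sending $\mathbf B_1\otimes\dots\otimes\mathbf B_r$ to $\mathcal L_{\mathbf B_1}\cdots\mathcal L_{\mathbf B_r}f$.

**Lemma 5.** *Let $f=g\circ Y$, where $g$ is $(1,2r)$-smooth and $r\ge1$. Suppose that, at a given point,*
$$Y(\mathbf C+\mathbf B,\mathbf W+\mathbf V)=Y(\mathbf C,\mathbf W)+\mathcal A_0\mathbf B+\mathcal J\mathbf V+\sum_{l=1}^m\mathcal A_l(\mathbf v_l\mathbf v_l^\top),$$
*where the $\mathbf v_l$ are the columns of $\mathbf V$. Suppose that these linear maps satisfy $\|\mathcal J\|,\|\mathcal A_l\|\le\Lambda$ and $\|\mathcal A_0-\mathcal A_l\|\le\kappa$, with $\Lambda\ge1$. Then, at that point,*
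$$\|\mathcal L^rf\|\le\big(4r^2\max\{\kappa,\Lambda^2/\sqrt m\}\big)^r.$$

*Proof.* Extend each $\mathcal A_l$ to all matrices by symmetrizing its argument, and put $\mathcal J_l\mathbf v=\mathcal J(\mathbf v\mathbf e_l^\top)$. The only nonzero derivatives of $Y$ beyond first order are
$$\partial_{W_{il}}\partial_{W_{i'l}}Y=2\mathcal A_l(\mathbf e_i\mathbf e_{i'}^\top).$$

Represent each factor $\mathcal L_{\mathbf B_s}$ by a vertex with two legs, one for each $\mathbf W$-derivative. The chain rule produces a sum over partial matchings of the legs. Matched legs act on the same copy of $Y$ and must share a column index. Unmatched legs act on separate copies.

A $\mathbf C$-derivative always acts on its own copy of $Y$. We merge it with the term in which the two legs of that vertex are matched to each other. This leaves at most $(2r)!\le(4r^2)^r$ terms.

Each term applies a derivative of $g$, of norm at most one, to a linear image of the input tensor. Up to permutations of tensor indices, which are isometries, this linear map is a tensor product over the connected components of the matching. There are three types of component.

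1. A loop contributes $\mathcal A_0-m^{-1}\sum_l\mathcal A_l$. Its norm is at most $\kappa$.
2. A cycle with $h\ge2$ vertices contributes $\pm m^{-h}\sum_l\mathcal A_l^{\otimes h}$. Its norm is at most $m^{1-h}\Lambda^h$.
3. A path with $h\ge1$ vertices contributes $\pm\frac12m^{-h}\sum_l\mathcal J_l\otimes\mathcal A_l^{\otimes(h-1)}\otimes\mathcal J_l$. Before $\mathcal J$ is applied at the two ends, the summands have orthogonal ranges, since they occupy different columns. Its norm is therefore at most $m^{1/2-h}\Lambda^{h+1}$.

The last two bounds are at most $(\Lambda^2/\sqrt m)^h$. Operator norms between Euclidean spaces multiply under tensor products, and the components have $r$ vertices in total. ∎

**Designing the prior.** Rescale so that $\alpha<1<\beta$. Fix $\rho\in(0,1/2]$ such that $\|\mathbf C-\mathbf I\|<\rho$ implies that $\mathbf C^{-1}$ satisfies (AS2). Set $\rho_k=\rho$ and $\rho_{j-1}=\rho_j^2/256$, so that $\rho_0\ge e^{-Cq}$. Let $\mathcal D_j$ be the set of symmetric $d_j\times d_j$ matrices with $\|\mathbf C-\mathbf I\|<\rho_j$.

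At level $j$, write $d=d_{j-1}$ and $m=d_j-d_{j-1}$, so that $m\ge d_j/2\ge d$. Given $\mathbf C\in\mathcal D_{j-1}$, draw the $m$ columns of $\mathbf W$ independently from
$$\mathcal N(\mathbf 0,\boldsymbol\Gamma/m),\qquad\boldsymbol\Gamma=(1+2\rho_{j-1})\mathbf I-\mathbf C.\tag{7}$$
Note that $\mathbf 0\prec\boldsymbol\Gamma\prec3\rho_{j-1}\mathbf I$. A $d\times m$ standard Gaussian matrix has norm above $\sqrt d+\sqrt m+x$ with probability at most $e^{-x^2/2}$ [12]. Taking $x=\sqrt m$ gives
$$\mathbb P(\|\mathbf W\|\ge3\rho_j/8)\le e^{-m/2}.\tag{8}$$

We remove large values of $\mathbf W$ with a smooth cutoff $\chi$. Start from the indicator of $\{\|\mathbf W\|\le7\rho_j/16\}$. Convolve it $q+2$ times in each entry with the uniform density on $[-w,w]$, where $w=\rho_j/(16(q+2)m)$. Then $0\le\chi\le1$, with $\chi=1$ for $\|\mathbf W\|\le3\rho_j/8$ and $\chi=0$ for $\|\mathbf W\|\ge\rho_j/2$.

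The partial derivatives of $\chi$ of order $i\le q$ are continuous and bounded by $w^{-i}$. Hence $\chi$ is $(\mu,q)$-smooth with $\mu=m/w$. On its support,
$$\|\mathrm{Ext}(\mathbf C,\mathbf W)-\mathbf I\|\le\rho_{j-1}+\rho_j^2/4+\rho_j/2<\rho_j.$$
The same bound holds when only some columns of $\mathbf W$ are kept.

Let phase $j$ consist of the times $t\le T$ with $d_{j-1}<N_t\le d_j$. Times with $N_t=2$ join phase 1. Phase $j$ has at most $u_j$ signals. By (1), their joint covariance $\boldsymbol\Sigma(\mathbf C,\mathbf W)$ is block diagonal, and the block for time $t$ is the extension of $\mathbf C$ by the first $N_t-d$ columns of $\mathbf W$.

Define $Q_k=1$ and, recursively,
$$Q_{j-1}(\mathbf C)=\mathbb E_{\mathbf W}[\chi(\mathbf W)f(\mathbf C,\mathbf W)],\qquad
f(\mathbf C,\mathbf W)=\varphi_{\boldsymbol\Sigma(\mathbf C,\mathbf W)}\otimes Q_j(\mathrm{Ext}(\mathbf C,\mathbf W)).$$
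An empty phase contributes the factor one.

By construction, $Q_0(\mathbf C)$ is a nonnegative mixture of densities of $(\mathbf x_1,\dots,\mathbf x_T)$. Every graph in the mixture satisfies (AS1), (AS2), and $[\mathbf S]_2=\mathbf C^{-1}$. By (8), the total mass of the mixture lies in $[0.9,1]$ when $C_0$ is large.

**Propagating smoothness.** Put $\lambda_k=1$ and $\lambda_{j-1}=K\sqrt{u_j}$. We show by downward induction that $Q_j$ is $(\lambda_j,2^j)$-smooth on $\mathcal D_j$. This is clear for $j=k$. Assume it for $j$, and let $1\le r\le2^{j-1}$.

The function $\chi f$ has $2r$ continuous derivatives and compact support in $\mathbf W$. Moving $\mathbf C$ in direction $\mathbf B$ moves the column covariance in (7) in direction $-\mathbf B/m$. The heat equation and integration by parts therefore give
$$D^rQ_{j-1}(\mathbf C)=\mathbb E_{\mathbf W}[\mathcal L^r(\chi f)].\tag{9}$$

Take $Y=(4q\boldsymbol\Sigma,\,2\lambda_j\mathrm{Ext}(\mathbf C,\mathbf W))$. By Lemma 4, $f=g\circ Y$ for a $(1,2^j)$-smooth $g$. We now bound the maps in Lemma 5.

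The map $\mathcal A_0$ inserts $\mathbf B$ in the leading corner of every block, with the scale factor of that block. The map $\mathcal A_l$ does so only in the blocks that contain new node $l$. They agree on the last component of $Y$, which contains all the new nodes. We may thus take $\kappa=4q\sqrt{u_j}$, which does not involve $\lambda_j$. This cancellation is the purpose of (7).

For $\|\mathbf W\|\le1/2$, the derivative of an extension in direction $\mathbf V$ has squared norm at most $(4\|\mathbf W\|^2+2)\|\mathbf V\|_F^2\le3\|\mathbf V\|_F^2$. We may therefore take
$$\Lambda^2=3(16q^2u_j+4\lambda_j^2)\le51q^2\sqrt{u_jd_j},$$
where (6) gives $u_j,\lambda_j^2\le\sqrt{u_jd_j}$. Since $2r\le q$ and $m\ge d_j/2$, Lemma 5 yields
$$\|\mathcal L^r(\chi f)\|\le(73q^4\sqrt{u_j})^r\le(\lambda_{j-1}/2)^r\qquad\text{when }\|\mathbf W\|<3\rho_j/8.\tag{10}$$

On the rest of the support of $\chi$, use the coordinates $(2Y,2\mu\mathbf W)$. By Lemma 4(b), $\chi f$ is a $(1,2^j)$-smooth function of them. Lemma 5 applies with $\kappa$ replaced by $2\kappa$ and $\Lambda^2$ replaced by $4\Lambda^2+4\mu^2\le8\mu^2\Lambda^2$. Thus (10) holds there with an extra factor of at most $(8\mu^2)^q$.

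Now $\log(8\mu^2)\le4\log m+Cq$ and $m\ge C_0q^2/2$. For large $C_0$, it follows that $(8\mu^2)^qe^{-m/2}\le1$. Combining (8)–(10), we get
$$\|D^rQ_{j-1}\|\le2(\lambda_{j-1}/2)^r\le\lambda_{j-1}^r.$$
Since also $\|Q_{j-1}\|_{L^1}\le1$, the induction is complete.

**Proving the bound.** We finish with Le Cam's two-point argument [13]. Let $\delta=\rho_0/(4\lambda_0)$, and let $\mathbf C'$ be the $2\times2$ matrix with unit diagonal and off-diagonal entries $\delta$. The segment from $\mathbf I$ to $\mathbf C'$ lies in $\mathcal D_0$, so
$$\|Q_0(\mathbf C')-Q_0(\mathbf I)\|_{L^1}\le\sqrt2\,\delta\lambda_0<0.4.$$
Hence $\int\min\{Q_0(\mathbf I),Q_0(\mathbf C')\}\ge1/2$.

The edge weight is $0$ throughout the first mixture and $-\delta/(1-\delta^2)$ throughout the second. Both mixtures have mass at most one. Every estimator therefore has worst-case error at least
$$\frac\delta2\int\min\{Q_0(\mathbf I),Q_0(\mathbf C')\}\ge\frac{\rho_0}{16K\sqrt{u_1}}\ge\frac{e^{-Cq}}{\sqrt{u_1}}.\qquad∎$$

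## Appendix C: Proof of Lemma 2

The claimed inequalities hold for $\mathbf M_0$. Condition on the signals after time $t_{i-1}$, and suppose that they hold for $\mathbf M_{i-1}=\mathbf U\mathbf U^\top$. Put $\theta=1+\varepsilon_{i-1}$ and $\tilde{\mathbf S}=\mathbf U^{-1}\mathbf S_{t_{i-1}}\mathbf U^{-\top}$, so that $\mathbf I\preceq\tilde{\mathbf S}\preceq\theta\mathbf I$. Because $\mathbf U$ is lower triangular, $\mathbf y_t$ has precision matrix $[\tilde{\mathbf S}]_{N_t}$.

For $x\in[1,\theta]$,
$$\frac1x\le\frac{\theta+1-x}{\theta}\le\frac{(\theta+1)^2}{4\theta x}=\frac{1+\varepsilon_i/2}{x}.$$
Apply the first inequality to $[\tilde{\mathbf S}]_{N_t}$, take the leading block of size $m=N_{t_i}$, and apply the second to $[\tilde{\mathbf S}]_m$. Averaging over $t$ gives the right half of
$$[\tilde{\mathbf S}]_m^{-1}\preceq\mathbb E\hat{\mathbf C}\preceq(1+\varepsilon_i/2)[\tilde{\mathbf S}]_m^{-1}.$$
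The left half follows from the Schur complement formula.

Each entry of $\hat{\mathbf C}$ has variance at most $4/t_{i-1}$, and $\mathbb E\hat{\mathbf C}\succeq\mathbf I/\theta$. By Chebyshev's inequality in Frobenius norm,
$$(1-\eta_i)\mathbb E\hat{\mathbf C}\preceq\hat{\mathbf C}\preceq(1+\eta_i)\mathbb E\hat{\mathbf C},$$
except with probability at most $4m^2\theta^2/(\eta_i^2t_{i-1})\le Cm^2/(\varepsilon_J^2t_{i-1})$.

Our choice of $\eta_i$ satisfies $(1+\eta_i)(1+\varepsilon_i/2)=(1-\eta_i)(1+\varepsilon_i)$. On this event, inversion therefore gives
$$(1-\eta_i)\hat{\mathbf C}^{-1}\preceq[\tilde{\mathbf S}]_m\preceq(1+\varepsilon_i)(1-\eta_i)\hat{\mathbf C}^{-1}.$$
Multiplying by $[\mathbf U]_m$ and its transpose proves the claim for $\mathbf M_i$ in (3). A union bound over $i$ completes the proof. ∎

## Appendix D: Proof of Lemma 3

By induction in (5), $\mathbf D_k^s$ and $\mathbf G^s_{k,m}$ depend only on folds $s,\dots,s+k-1$. The two factors of each product in $\mathbf H^s_{k,m}$ are therefore independent. A bar denotes expectation.

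**Bounding the bias.** Put $\rho=1/128$, $\mathbf X=\tilde{\mathbf S}-\mathbf I$, and $\mathbf C_m=[\tilde{\mathbf S}]_m^{-1}$. Define
$$\boldsymbol\Delta_0^s=\mathbf X,\qquad\boldsymbol\Delta_k^s=[\mathbf X]_{m_k}-\sum_{i\le k}[\bar{\mathbf D}_i^s]_{m_k},\qquad e_k=\frac{\rho\,2^{-k}}{(k+1)^2}.$$
Both $\|\mathbf X\|$ and $\|\mathbf I-\mathbf C_m\|$ are at most $e_0$. We claim that
$$\|\boldsymbol\Delta_k^s\|\le e_k,\qquad\|\bar{\mathbf G}^s_{k,m}-\mathbf C_m\|\le e_k.\tag{11}$$

Assume (11) at the levels below $k$. Then $\|\bar{\mathbf D}_i^s\|\le e_{i-1}+e_i\le9e_i$ for $i<k$. The identity $\mathbf I-\mathbf C_m=[\mathbf X]_m\mathbf C_m$ gives
$$\begin{aligned}
\mathbf Z_m&:=[\boldsymbol\Delta^s_{k-1}]_m-(\mathbf I-\mathbf C_m-\bar{\mathbf H}^s_{k,m})\\
&=[\boldsymbol\Delta^s_{k-1}]_m(\mathbf I-\mathbf C_m)+\sum_{i<k}[\bar{\mathbf D}_i^s]_m(\bar{\mathbf G}^{s+i}_{k-i,m}-\mathbf C_m).
\end{aligned}$$
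Partial fractions give $\sum_{i=1}^k(i+1)^{-2}(k-i+1)^{-2}\le7(k+1)^{-2}$. Consequently,
$$\|\mathbf Z_m\|\le9\sum_{i=1}^ke_ie_{k-i}\le63\rho e_k\le e_k/2.$$
By (5), $\boldsymbol\Delta_k^s$ is the average of $[\mathbf Z_{N_t}]_{m_k}$ over $t\in\mathcal T_k^s$. Moreover, $\bar{\mathbf G}^s_{k,m}-\mathbf C_m=[\boldsymbol\Delta_k^s]_m-\mathbf Z_m$. This proves (11).

**Bounding the variance.** For a random matrix, let
$$\mathrm{sd}(\mathbf F)=\sup_{\|\mathbf A\|_F\le1}\sqrt{\mathrm{Var}\langle\mathbf A,\mathbf F\rangle}.$$
This seminorm does not increase when we take a block. For independent $m\times m$ matrices,
$$\mathrm{sd}(\mathbf F\mathbf G)\le\|\bar{\mathbf F}\|\,\mathrm{sd}(\mathbf G)+\|\bar{\mathbf G}\|\,\mathrm{sd}(\mathbf F)+\sqrt m\,\mathrm{sd}(\mathbf F)\,\mathrm{sd}(\mathbf G).\tag{12}$$
The first two terms arise from splitting off the means. For centered matrices, conditioning on $\mathbf G$ and then summing over the entries of $\mathbf A\mathbf G^\top$ gives
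$$\mathbb E\langle\mathbf A,\mathbf F\mathbf G\rangle^2\le\mathrm{sd}(\mathbf F)^2\,\mathbb E\|\mathbf A\mathbf G^\top\|_F^2\le m\,\mathrm{sd}(\mathbf F)^2\mathrm{sd}(\mathbf G)^2\|\mathbf A\|_F^2,$$
which accounts for the third term.

We claim that $\mathrm{sd}(\mathbf D_k^s)$ and $\mathrm{sd}(\mathbf G^s_{k,m})$ are at most $2/\sqrt{n_k}$. Assume this at the levels below $k$. By (11), $\|\bar{\mathbf D}_i^s\|\le2\rho$ and $\|\bar{\mathbf G}^s_{i,m}\|\le1+\rho$. Then (12) and (4) give
$$\mathrm{sd}(\mathbf H^s_{k,m})\le\sum_{i<k}\left(\frac4{\sqrt{n_i}}+4\sqrt{\frac{N_{2Ln_k}}{n_in_{k-i}}}\right)\le\Big(\frac4{31}+\frac18\Big)\frac1{\sqrt{n_k}}\le\frac{0.26}{\sqrt{n_k}}.$$
Since $\mathbf C_m\preceq\mathbf I$, the sample covariance term in (5) has seminorm at most $\sqrt{2/n_k}$. The claim follows from $\sqrt2+2(0.26)<2$.

Finally, each entry in the lemma has expected absolute value at most
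$$e_L+\sum_{k=1}^L\frac2{\sqrt{n_k}}\le2^{-L}+\frac3{\sqrt{n_L}}.\qquad∎$$
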